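# The Complexity of the Dobson–Kalish Pricing Heuristic, and a Strongly Polynomial Variant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reassignment heuristic of Dobson and Kalish (1988) is a standard method for maximum utility product pricing with unlimited supply. The best previous lower bound on its number of iterations that we know of is quadratic. We prove that, with $m$ products and $n\ge m$ customer segments, the worst-case number of iterations is $\binom{n+m}{m}^{\Theta(1)}$. The lower bound holds for every pivot rule, from the usual greedy start, with segments of size one that each want at most two products; the reservation prices are exponentially large. Deciding whether the heuristic will collect almost all or almost none of the optimal revenue is PSPACE-complete. In contrast, we give a strongly polynomial variant with at most $nm$ reassignment iterations. Like the original, it returns an assignment that no Dobson–Kalish reassignment improves and that earns at least as much as the starting assignment. Finally, for independent reservation prices in $[0,1]$ with bounded densities, the original heuristic takes an expected number of iterations polynomial in the number of products, the number of customers and the density bound.

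**Keywords:** optimal product pricing, envy-free pricing, local search, shortest paths, strongly polynomial algorithms, PSPACE-completeness

**AMS Subject Classification:** 90C27, 90C59, 90C60, 91B24, 68Q17

## 1 Introduction

In the maximum utility product pricing problem, a company knows how much each customer segment would pay for each product. It posts prices, each segment buys a product of largest nonnegative surplus, and the company wants to maximize its revenue. The problem is APX-hard [8], so large instances are solved by heuristics. The classical one, `DK88`, is due to Dobson and Kalish [5]. It computes the best prices for the current assignment of segments to products by shortest paths. It then moves one indifferent segment if this increases the revenue, and repeats.

Myklebust, Sharpe and Tunçel [10] made each iteration of `DK88` very fast and built a family of generalizations on it. They stress that speed matters, because prices must be recomputed whenever competitors react. The number of iterations has been much less well understood. If no segment ever returned to a product it had left, there would be at most $nm$ iterations, but segments do return. The heuristic was examined by Shioda, Tunçel and Myklebust [12], and Demirtaş [2] proved the lower bound, quadratic in $n$, that is quoted in [10]. To our knowledge, it has remained open whether `DK88` runs in polynomial time.

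We answer this question negatively, and no choice of pivot rule changes the answer. The heuristic can be made to run a counter, and even to simulate a polynomial-space Turing machine. We also show that the guarantee it provides, a locally optimal assignment no worse than the initial one, can be obtained in strongly polynomial time. The idea is to charge for each loss of revenue from a segment only once.

Exponential examples based on reversing arcs of shortest paths go back to Zadeh [14]. Results on the hardness of predicting an algorithm are known for the simplex method [1, 4, 7], and our simulation follows Fearnley and Savani [7] in letting a clock drive two alternating copies of a circuit. Lower bounds for local search under all pivot rules are usually inherited from PLS-complete problems [9, 11]. That route is not available here, since our algorithm solves the corresponding search problem in polynomial time. Moreover, `DK88` never lowers a price, so the counter has to be built from prices that only rise.

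The next section sets up the notation and ends with a summary of the results.

## 2 Notation and Fundamental Properties of Reassignments

There are $n$ segments and $m$ products. Segment $i$ has size $N_i>0$ and reservation price $R_{ij}\ge 0$ for product $j$. Product $j$ has price $\pi_j\in[0,+\infty]$. Buying nothing is modelled by a product $0$ with $R_{i0}=\pi_0=0$. Define

$$u_i(\pi):=\max_{0\le j\le m}(R_{ij}-\pi_j),\qquad D_i(\pi):=\{j: R_{ij}-\pi_j=u_i(\pi)\},\qquad S(\pi):=\sum_i N_iu_i(\pi).$$

An *assignment* $\theta$ maps segments to $\{0,\dots,m\}$. Prices $\pi$ *support* $\theta$ if $\theta(i)\in D_i(\pi)$ for all $i$, and $\theta$ is *feasible* if some prices support it. As in [10], $\mathcal C(\pi)$ assigns each segment $i$ to a most expensive product of $D_i(\pi)$, with ties broken by least index. The greedy start `MaxR` assigns each segment to a product with its largest reservation price.

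The *pricing graph* of $\theta$ has nodes $0,\dots,m$. For each segment $i$ and each $k\ne\theta(i)$, it has an arc from $k$ to $\theta(i)$ of length $R_{i\theta(i)}-R_{ik}$. For feasible $\theta$, let $\Pi(\theta)$ be the vector of distances from node $0$, so that unsold products have price $+\infty$. This is the coordinatewise largest price vector supporting $\theta$; see [5, 12]. With $w(\theta):=\sum_iN_iR_{i\theta(i)}$, the revenue is

$$\operatorname{rev}(\theta):=\sum_i N_i\,\Pi(\theta)_{\theta(i)}=w(\theta)-S(\Pi(\theta)).\tag{1}$$

Let $\pi=\Pi(\theta)$. If $\pi$ also supports $\theta'$, then $\pi':=\Pi(\theta')\ge\pi$, and

$$\operatorname{rev}(\theta')-\operatorname{rev}(\theta)=\big[w(\theta')-w(\theta)\big]+\big[S(\pi)-S(\pi')\big].\tag{2}$$

The second bracket equals $\sum_iN_i(\pi'_{\theta'(i)}-\pi_{\theta'(i)})$, which is nonnegative.

A *move* reassigns one segment $i$ from $j=\theta(i)$ to another product $k\in D_i(\pi)$. Moves therefore correspond to the tight arcs of the pricing graph. For a move, the first bracket in (2) is $N_i(R_{ik}-R_{ij})=N_i(\pi_k-\pi_j)$. A move is *improving* if it increases the revenue. A feasible assignment with no improving move is *stable*.

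`DK88` examines the moves on the arcs of a shortest path tree, makes the best one if it is improving, and otherwise stops. We allow more freedom. A *run* is any sequence of improving moves that continues at least until some shortest path tree carries no improving move. Statements about all runs thus cover every pivot rule and every way of breaking ties.

The following bound reflects the familiar indexing of the regions of a tropical hyperplane arrangement by count vectors (cf. [3]).

**Proposition 1.** *Every sequence of improving moves has length at most $(nm+1)\binom{n+m}{m}$.*

*Proof.* Suppose feasible assignments $\theta$ and $\theta'$ give each product the same number of segments, and let $\pi=\Pi(\theta)$. Summing $R_{i\theta'(i)}-\pi_{\theta'(i)}\le R_{i\theta(i)}-\pi_{\theta(i)}$ over $i$ gives $\sum_iR_{i\theta'(i)}\le\sum_iR_{i\theta(i)}$. By symmetry equality holds, so $\pi$ supports $\theta'$. Hence $\Pi(\theta')\ge\Pi(\theta)$, and by symmetry the two are equal.

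So at most $\binom{n+m}{m}$ price vectors occur. Prices never fall, so none recurs after it has been left. An improving move that leaves the prices unchanged increases $R_{i\theta(i)}$, so at most $nm$ such moves occur in a row. $\square$

The remaining sections contain the following results.

- Section 3 presents the algorithm `Floor-DK`. From any feasible assignment, it finds a stable assignment with no less revenue in strongly polynomial time (Theorem 3).
- Section 4 shows that, for $n\ge m$, Proposition 1 is tight up to a constant in the exponent, for all runs from `MaxR` (Theorem 6).
- Section 5 shows that predicting the revenue of `DK88`, even very roughly, is PSPACE-complete (Theorem 9).
- Section 6 gives the smoothed bound (Theorem 10). It also shows that the stopping conditions of the full line search heuristics `DK93`, `Global-DK` and `Cell-Pierce` are PLS-hard to reach (Proposition 11).

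## 3 Algorithm `Floor-DK`

When `DK88` moves a segment to a cheaper product, the loss is covered by the resulting rise in prices. The segment may later return to the expensive product, and `DK88` then demands that the same loss be covered again. We cover it only once. For each segment we record a *floor* $f_i$, a reservation price down to which its losses have already been covered. Above its floor, a segment may be moved freely.

### 3.1 The Long Step

Given floors $f$, let

$$A_i:=\{j\in\{0,\dots,m\}:R_{ij}\ge f_i\},\qquad X(f):=\{\pi: D_i(\pi)\cap A_i\neq\emptyset\ \text{ for all } i\}.$$

The set $X(f)$ need not be convex or have a largest element. Nevertheless, a maximal element can be found by fixing prices in increasing order, in the manner of Dijkstra's algorithm.

**Lemma 2 (Long Step).** *Given $\pi\in X(f)$, a coordinatewise maximal element $\pi^*\ge\pi$ of $X(f)$ can be computed with $O(nm^2)$ additions, subtractions and comparisons.*

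*Proof.* Adding a constant to column $j$ of $R$ and to the price of $j$ changes no surplus. Add $j\epsilon$ for a small $\epsilon>0$, keeping the sets $A_i$; this amounts to breaking ties by index. We may then assume that each row of $R$ has distinct entries. We still have $R_{ij}>R_{ik}$ whenever $j\in A_i$ and $k\notin A_i$. For each $i$, fix $j_i\in D_i(\pi)\cap A_i$.

We maintain a set $\Phi$ of products whose new prices are fixed. Initially $\Phi=\{0\}$ and $\pi_0^*=0$. Let

$$b_i:=\max_{k\in\Phi}(R_{ik}-\pi^*_k).$$

Call $i$ *exposed* if no product of $\Phi\cap A_i$ attains this maximum. A *candidate* of an exposed segment $i$ is a product $j\in A_i\setminus\Phi$ with $R_{ij}-\pi_j\ge b_i$. Let $\lambda_i$ be the maximum of $R_{ij}-b_i$ over its candidates.

While there is an exposed segment, choose one with the smallest $\lambda_i$, add its maximizing candidate $j$ to $\Phi$, and set $\pi_j^*:=\lambda_i$. At the end, set $\pi_j^*:=+\infty$ for $j\notin\Phi$. There are at most $m$ steps, each with $O(nm)$ operations.

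We claim that *every exposed segment $i$ has a candidate, and $\lambda_i$ is at least every price fixed so far.* Initially $j_i$ is a candidate and $\lambda_i\ge0$. Suppose that $j$ has just been fixed at price $\lambda$, which by induction is the largest fixed price. Let $i$ be exposed afterwards.

- Suppose $b_i$ has increased, to $R_{ij}-\lambda$. Then $j\notin A_i$, so $R_{ij_i}>R_{ij}$. Hence $j_i\notin\Phi$, since otherwise $R_{ij_i}-\pi^*_{j_i}>R_{ij}-\lambda=b_i$. Also $R_{ij_i}-\pi_{j_i}\ge R_{ij}-\pi_j\ge b_i$, because $\pi_j\le\lambda$. So $j_i$ is a candidate, and $\lambda_i\ge R_{ij_i}-R_{ij}+\lambda>\lambda$.
- Suppose $b_i$ is unchanged. Then $i$ was already exposed, with $\lambda_i\ge\lambda$. Its maximizing candidate was not $j$, since otherwise $j\in A_i$ would now attain $b_i$. So $\lambda_i$ is unchanged.

This proves the claim. At the end no segment is exposed, so $\pi^*\in X(f)$. The definition of a candidate gives $\pi^*\ge\pi$.

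For maximality, let $\pi'\in X(f)$ with $\pi'\ge\pi^*$. Consider the step in which segment $i$ fixes product $j$, and assume inductively that $\pi'=\pi^*$ on the current $\Phi$. Take $j'\in D_i(\pi')\cap A_i$. Then $R_{ij'}-\pi'_{j'}\ge b_i$. Since $i$ is exposed, $j'\notin\Phi$. Since $\pi_{j'}\le\pi'_{j'}$, the product $j'$ is a candidate. Prices are fixed in nondecreasing order, so

$$\lambda_i\le\pi^*_{j'}\le\pi'_{j'}\le R_{ij'}-b_i\le\lambda_i.$$

Thus $R_{ij'}=R_{ij}$, so $j'=j$ and $\pi'_j=\pi_j^*$. Outside the final $\Phi$, both prices are infinite. Hence $\pi'=\pi^*$. $\square$

### 3.2 The Algorithm

> **Algorithm `Floor-DK`**
>
> **Require:** a feasible assignment $\theta^0$.
>
> 1. Set $\theta:=\theta^0$ and $f_i:=R_{i\theta(i)}$ for all $i$.
> 2. Compute a maximal element $\pi^*\ge\Pi(\theta)$ of $X(f)$. Set $\theta^*:=\mathcal C(\pi^*)$.
> 3. If $\theta^*$ is stable, return $\theta^*$.
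> 4. Make any improving move at $\theta^*$ and call the result $\theta$.
> 5. Set $f_i:=\min\{f_i,R_{i\theta(i)}\}$ for all $i$, and go to line 2.

**Theorem 3.** *For every instance and every feasible $\theta^0$, the number of moves made in line 4 is at most the number of positive entries of $R$, and hence at most $nm$. The algorithm runs in strongly polynomial time. Its output $\theta^*$ is stable and satisfies $\Pi(\theta^*)\ge\Pi(\theta^0)$ and*

$$\operatorname{rev}(\theta^*)\ge\operatorname{rev}(\theta^0)+G,$$

*where $G\ge0$ is the sum of the revenue gains of the moves made in line 4.*

*Proof.* Whenever line 2 is reached, $R_{i\theta(i)}\ge f_i$ for all $i$. So $\Pi(\theta)\in X(f)$ and Lemma 2 applies. Within $D_i(\pi^*)$, a higher price means a higher reservation price, so $\theta^*(i)\in A_i$. Thus $\Pi(\theta^*)\in X(f)$ and $\Pi(\theta^*)\ge\pi^*$. By maximality, $\Pi(\theta^*)=\pi^*$.

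Let $\theta$ be produced by line 4, and let $\pi=\Pi(\theta)\ge\pi^*$. Since $\pi^*$ supports $\theta$,

$$R_{i\theta(i)}\le R_{i\theta^*(i)}\quad\text{for all } i.\tag{3}$$

If no floor fell in line 5, we would have $\pi\in X(f)$ and so $\pi=\pi^*$. Then (2) and (3) would show that the move was not improving. Hence some floor falls in every iteration. The floor $f_i$ is always one of $R_{i0},\dots,R_{im}$, which gives the bound on the number of moves. An iteration consists of one long step and at most $nm+1$ shortest path computations. All finite prices are path lengths, so the algorithm is strongly polynomial.

For the revenue, consider $\Psi:=\sum_iN_if_i-S(\pi)$, where $\pi$ is the current price vector. Initially $\Psi=\operatorname{rev}(\theta^0)$, by (1). Line 2 raises prices and so does not decrease $\Psi$. In line 5, $f_i$ falls by at most $R_{i\theta^*(i)}-R_{i\theta(i)}$, by (3) and $f_i\le R_{i\theta^*(i)}$. By (2), lines 4 and 5 therefore increase $\Psi$ by at least the gain of the move. At termination $w(\theta^*)\ge\sum_iN_if_i$, so $\operatorname{rev}(\theta^*)\ge\Psi\ge\operatorname{rev}(\theta^0)+G$. $\square$

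**Remark 4.** The iteration and revenue bounds use only that line 4 returns a better assignment supported by $\pi^*$. They therefore hold for any rule that reassigns several indifferent segments at once, with line 3 stopping when the rule finds no improvement. This includes the Generalized Reassignment Heuristic of [10] with any search directions, provided its steps are so short that no new product enters a set $D_i$.

A single long step may lose revenue, and we do not claim that `Floor-DK` always earns as much as `DK88`. One can, however, run `DK88` for a polynomial number of iterations and call `Floor-DK` only if it has not stopped. This hybrid is polynomial, and it agrees with `DK88` whenever `DK88` finishes within the budget.

## 4 The Worst-Case Number of Iterations of `DK88`

### 4.1 Networks

We describe our instances by *networks*. A network is a directed multigraph on the nodes $0,\dots,m$. Each node $v$ has a *base price* $P_v$, with $P_0=0$, and each nonzero node has a nonnegative integer *weight*. Each arc $e=(k,j)$ has $j\neq0$ and an integer length $a_e$. We require its *cost* $\kappa_e:=P_j-P_k+a_e$ to be positive.

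The corresponding instance has the following segments, all of size one. Unlisted reservation prices are zero, and $M$ is a large integer.

- An arc $e=(k,j)$ with $k\neq0$ gives a segment with reservation prices $M$ for $k$ and $M+\kappa_e$ for $j$.
- An arc $e=(0,j)$ gives a segment with reservation price $\kappa_e$ for $j$.
- Each unit of weight of $v$ gives a segment with reservation price $M$ for $v$.

The *height* of $v$ is $x_v:=\pi_v-P_v$. In formulas we often write $v$ for $x_v$. The arc $e=(k,j)$ *offers* the height $x_k+a_e$. It is *on* if its segment is assigned to $j$, which imposes $x_j\le x_k+a_e$. It is *off* if its segment is assigned to $k$, which imposes $x_k\le x_j-a_e$. It is *tight* if equality holds. `MaxR` turns every arc on.

In the assignments that we visit, all products other than $0$ will have positive prices. We take $M$ larger than every price paid there by a segment whose definition involves $M$. All other constraints are then slack. So the heights are the unique solution of the constraints above in which every node is reached from $0$ by a *tight path*. Such a path uses tight arcs only, traversing those that are on forwards and those that are off backwards. For moves that we test and reject, we use only upper bounds on the new heights, and these hold for any $M$.

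A move switches a tight arc on or off. By (2), switching an arc on is always improving. Switching $e$ off changes the revenue by

$$-\kappa_e+\sum_v(\text{number of segments now assigned to }v)\cdot(\text{rise of }x_v).\tag{4}$$

A node with a tight path avoiding $e$ does not rise. If the head of $e$ has such a path, we call $e$ *backed*. In that case no node rises, and switching $e$ off is not improving.

A *double arc* is a pair of identical arcs; while both are on, each backs the other. A *meter* $\min\{v_1+a_1,\dots,v_k+a_k\}$ is a node of weight $W$ with no outgoing arcs and with a double arc of length $a_i$ from each $v_i$. Its base price is large enough to make the costs positive. Its height is the displayed minimum, so it rises only if all of its least terms rise.

### 4.2 The Clock

We first describe the idea. A node climbs a ladder whose rungs are the offers of arcs from two slower nodes, called carriers. Once the node has passed all the rungs of one carrier, that carrier overtakes the other and switches those arcs on again. The ladder is thereby extended without new segments. Meters make a step profitable only when it is that node's turn.

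Fix integers $q,L\ge1$. Let $U_\ell:=3(2q)^\ell$ and $W:=64q^2$. For each *level* $\ell\in\{0,\dots,L-1\}$ and *side* $\sigma\in\{0,1\}$ there are three *clock nodes*: a *starter* $s_\ell^\sigma$, a *trigger* $t_\ell^\sigma$ and a *carrier* $c_\ell^\sigma$. These carriers have weight $W$. Starters and triggers have weight zero.

Level $L$ has four nodes of weight zero. Double arcs from $0$ hold them at the heights $c_L^0=0$ and $c_L^1=s_L^0=s_L^1=U_L$.

Let $B_L:=1$ and $B_\ell:=B_{\ell+1}+4U_{\ell+1}$. Starters and triggers of level $\ell$ have base price $B_\ell$, and carriers have base price $B_\ell+1$.

A clock node $u$ of level $\ell$ and side $\sigma$ has the following incoming arcs.

- **Stops.** From each carrier of level $\ell+1$ there are $q$ arcs, of lengths $(2\rho+\sigma)U_\ell$ for $\rho=0,\dots,q-1$.
- **Guards.** From each starter of level $\ell+1$ there is an arc of length $\sigma U_\ell$. If $u=c_\ell^\sigma$, there is a further guard of length $0$ from $t_\ell^\sigma$.

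The cost of a stop into level $\ell$ satisfies

$$8qU_\ell-1\le\kappa_e<5U_{\ell+1}.\tag{5}$$

For each $\ell<L$ and each $\sigma$ there are two meters:

$$\min\{s_\ell^\sigma,\ c_\ell^{1-\sigma}\},\tag{6}$$

$$\min\{t_\ell^\sigma+U_\ell,\ c^1_{\ell-1}\}\ \text{ if }\ell\ge1,\qquad\min\{t_0^\sigma,\ s_0^\sigma\}\ \text{ if }\ell=0.\tag{7}$$

With all arcs on, every clock node of level $\ell$ and side $\sigma$ has height $\sigma U_\ell$.

A clock node *jumps* by switching off its tight stop. The jump of a carrier of level $\ell\ge1$ continues by switching on the $6q$ stops that leave it, as they become tight. The carrier is *in flight* until this is done. All other nodes are *at rest*.

*Round $h$ of level $\ell$*, with $\sigma:=h\bmod2$, consists of four steps.

1. The starter $s_\ell^\sigma$ jumps.
2. If $\ell\ge1$, rounds $2qh,\dots,2q(h+1)-1$ of level $\ell-1$ are executed.
3. The trigger $t_\ell^\sigma$ jumps.
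4. The carrier $c_\ell^\sigma$ jumps.

The *schedule* consists of rounds $0,\dots,2q-1$ of level $L-1$. We regard it as step 2 of round $0$ of level $L$. A node is *due* if its jump is about to begin according to the schedule.

### 4.3 Analysis of the Clock

**Lemma 5.** *Every run from* `MaxR` *follows the schedule to its end and stops there.*

*Proof.* We maintain the following invariants, which hold initially.

(a) All guards and double arcs are on.

(b) A clock node at rest, of level $\ell$ and side $\sigma$, that has made $\nu$ jumps has height $(2\nu+\sigma)U_\ell$. Thus a jump in round $h$ leads from $hU_\ell$ to $(h+2)U_\ell$.

(c) A stop whose tail is at rest is off exactly when its head is strictly higher than its offer.

(d) A carrier in flight in round $h$ of level $\ell$ has height in $(hU_\ell,(h+1)U_\ell]$.

*Seats.* Let $u$ be a clock node at rest, of level $\ell$ and side $\sigma$. Let $h'$ be the number of rounds completed at level $\ell+1$, with $h'=0$ if $\ell+1=L$. Then $u$ has made between $qh'$ and $q(h'+1)$ jumps. Call $u$ *free* if level $\ell+1$ is in step 2 of round $h'$ and $u$ has made fewer than $q(h'+1)$ jumps.

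Suppose $u$ is not free. Then either round $h'$ has not begun and $x_u=h'U_{\ell+1}+\sigma U_\ell$, or $x_u=(h'+1)U_{\ell+1}+\sigma U_\ell$. In both cases level $\ell+1$ has a starter and a carrier at rest at height $x_u-\sigma U_\ell$. So $u$ has a tight guard and a tight stop.

Suppose $u$ is free. Then the carriers of level $\ell+1$ are at rest at heights $h'U_{\ell+1}$ and $(h'+1)U_{\ell+1}$. The stops of $u$ therefore offer the heights $(2\nu+\sigma)U_\ell$ for $qh'\le\nu<q(h'+2)$. One stop is tight, and the next offers $x_u+2U_\ell$. The guards from level $\ell+1$ offer at least $x_u+2U_\ell$.

In either case $u$ has exactly one tight stop whose tail is at rest. We call it the *seat* of $u$; it is on, by (c). Seats and double arcs give a tight path to every clock node at rest. The interior nodes of this path are carriers of higher levels.

*Scheduled moves.* A due node $u$ is free. If it is a carrier, its trigger has already jumped. So once its seat is off, the incoming arcs that are on allow $u$ to rise by exactly $2U_\ell$. No other clock node rises, because no seat leaves $u$ at this time.

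There are further upper bounds on $u$ only if $u$ is a carrier of level $\ell\ge1$. In round $h$, the nodes of level $\ell-1$ and side $\sigma'$ then have height $(h+1)U_\ell+\sigma'U_{\ell-1}$. By (c), all $6q$ stops leaving $u$ are off. They impose

$$x_u\le(h+1)U_\ell-2\rho U_{\ell-1},\qquad\rho=0,\dots,q-1.$$

These bounds lie between $hU_\ell+2U_{\ell-1}$ and $(h+1)U_\ell$. The carrier rises to the least of them. Each time a tight one is switched on, it moves to the least remaining bound, and after the last it rises to $(h+2)U_\ell$. So the invariants are preserved.

Switching a stop on is improving. Switching off the seat of a due node raises a node of weight $W$ by at least $U_\ell/(2q)$. This node is the meter (6) for a starter, the meter (7) for a trigger, and the node itself for a carrier. Since $WU_\ell/(2q)=16U_{\ell+1}$, the move is improving by (4) and (5).

A tight path can enter a due node only through its seat. It can enter a carrier in flight only through a tight stop that leaves the carrier and is off. Hence every shortest path tree carries a scheduled move, and no run stops early.

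*Other moves.* By (c), the only tight arcs that are off leave a carrier in flight, and switching them on is scheduled. A tight arc that is on and is not a seat is backed, either by its twin or by the seat of its head. It remains to consider the seat of a node $u$ that is not due.

If a guard of $u$ is tight, the seat is backed. This covers every node that is not free. It also covers every carrier, since a carrier at rest that is not due has the height of its trigger.

So let $u$ be a free starter or trigger of level $\ell$, and switch off its seat. Then $u$ rises by at most $2U_\ell$. Every other clock node at rest keeps its tight path. A carrier in flight is not of level $\ell+1$, because $u$ is free, so it too has a tight path avoiding $u$. Thus a meter can rise only if $u$ gives its unique least term.

We check that this does not happen. Since $u$ is free, the schedule is currently in some round $h$ of level $\ell$. Let $\sigma=h\bmod2$.

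- Consider (6). We have $c_\ell^{1-\sigma}=(h+1)U_\ell$, and $s_\ell^\sigma$ is lower than this only while it is due. By (b) and (d), $s_\ell^{1-\sigma}=(h+1)U_\ell\ge c_\ell^\sigma$.
- Consider (7) with $\ell\ge1$. Until step 2 ends, $c_{\ell-1}^1\le(h+1)U_\ell$ by (b) and (d), and both triggers have height at least $hU_\ell$. Afterwards $c_{\ell-1}^1=(h+1)U_\ell+U_{\ell-1}$. A trigger then gives the unique least term only at height $hU_\ell$, when it is due.
- Consider (7) with $\ell=0$. A starter is never lower than the trigger of its side, and the trigger is lower than the starter only while it is due.

Hence no meter rises. At most $2q+1$ segments remain at $u$, so (4) is at most $(2q+1)\cdot 2U_\ell-(8qU_\ell-1)<0$.

At the end of the schedule no node is free or in flight, so no move is improving. $\square$

**Theorem 6.** *There is a constant $\beta>0$ with the following property. For all $n\ge m\ge434$ there is an instance with $n$ segments and $m$ products on which every run from* `MaxR` *makes at least $\binom{n+m}{m}^{\beta}$ moves. All segments have size one, and each has at most two positive reservation prices. These are integers with $O(m\log(1+n/m))$ bits.*

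*Proof.* The clock has $10L+4$ products and $(384q^2+12q+30)L+8\le434q^2L$ segments. Its reservation prices can be taken to be $O(U_L)$. Level $0$ executes $(2q)^L$ rounds, so by Lemma 5 every run makes at least $(2q)^L$ moves.

Take $L:=\lfloor m/434\rfloor$ and $q:=\lfloor\sqrt{n/m}\rfloor$. Reach exactly $m$ products and $n$ segments by adding products that nobody wants and adding weight to $s_L^0$. Since $2q\ge2$ and $(2q)^2\ge n/m$,

$$\binom{n+m}{m}\le\big(e(1+n/m)\big)^m\le(2q)^{5m}.$$

As $L\ge m/868$, the theorem holds with $\beta=1/4340$. $\square$

**Remark 7.** The lower bound does not depend on degeneracy. Perturb $R$ by a sufficiently small amount. Every feasible assignment of the perturbed instance is then feasible for the original, and its shortest path trees are shortest path trees of the original. Every move examined in Lemma 5 changes the revenue by a nonzero amount, so its sign is preserved. Hence every run from `MaxR` on the perturbed instance is a run on the original.

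## 5 Predicting the Outcome of `DK88`

We now attach a memory to the clock. Since no price can fall, a bit cannot be erased by lowering a price. Instead we store bits relative to a rising *frame*, and erase them by letting the frame catch up.

### 5.1 The Construction

Fix a deterministic polynomial-space Turing machine deciding a PSPACE-complete language, and an input. In the usual way, configurations are words in $\Gamma^K$, with $\Gamma$ a fixed alphabet and $K$ polynomial in the input length. One step is a map $\Delta:\Gamma^K\to\Gamma^K$ whose $p$th letter depends only on the letters in positions $p-1,p,p+1$. Halting configurations are fixed by $\Delta$. The machine accepts exactly when its halting configuration begins with a designated letter $\alpha$. Let $\omega^0$ be the initial configuration, and let $\omega^h:=\Delta(\omega^{h-1})$.

Take the clock with $q=1$, so that $W=64$ and $U_0=3$. Choose the least $L\ge2$ with $2^L>|\Gamma|^K$. We make the following changes. New nodes have weight zero unless stated otherwise.

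**Holders.** For each side $\sigma$, add a clock node $r^\sigma$ of level $0$, with weight $W$ and base price $B_0+1$. It has the usual stops and guards from level $1$, and a further guard of length $0$ from $s_0^\sigma$.

**Frame.** Add a node $F$ with base price $B_0+2$ and double arcs of length $0$ from $c_0^0$ and $c_0^1$. Delete the meters (7) of level $0$. Replace the meters (6) of level $0$ and the meters (7) of level $1$ by

$$\min\{s_0^\sigma,\ F+1\}\qquad\text{and}\qquad\min\{t_1^\sigma+U_1,\ F+1\}.\tag{8}$$

**Cells.** For each side $\sigma$ there is a *bank*, which contains two *cells* for each position $p$ and each letter of $\Gamma$. A cell has base price $B_0+7$ and five incoming arcs:

- a single arc of length $0$ from $F$, called its *latch*;
- a double arc of length $1$ from $F$;
- a double arc of length $-1$ from $r^\sigma$.

A cell is *fired* if its latch is off. A latch has cost $5$.

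For a word $\omega$, let $v^\sigma_{2p-1}(\omega)$ and $v^\sigma_{2p}(\omega)$ be the two cells of bank $\sigma$ for position $p$ and letter $\omega_p$. Let $v^\sigma_{2K+1}(\omega):=t_0^\sigma$.

**Logic meters.** For $1\le g\le2K+1$, let $I_g$ be the set of positions $p\in\{1,\dots,K\}$ with $\lceil g/2\rceil-2\le p\le\lceil g/2\rceil+1$. The expression

$$\min\Big\{v_g^\sigma(\Delta\omega),\ v_{g-1}^\sigma(\Delta\omega),\ r^\sigma-5,\ \ v_{2p-1}^{1-\sigma}(\omega),\ v_{2p}^{1-\sigma}(\omega)\ \ (p\in I_g)\Big\}\tag{9}$$

depends on $\omega$ only through its restriction to $I_g$. Add one such meter, said to be of side $\sigma$, for each $\sigma$, each $g$ and each restriction. For each $g$, also add the following meter of side $0$:

$$\min\{v_g^0(\omega^0),\ v^0_{g-1}(\omega^0),\ r^0-5,\ 1\}.\tag{10}$$

Terms $v_0^\sigma$ are omitted. The constant term is a double arc from node $0$.

**Prize.** Add a node $J$ with base price $3$ and three single arcs from $0$, of lengths $0$, $1$ and $Z$. The integer $Z\ge6$ is chosen later. Let $z,z'$ be the two cells of bank $1$ for position $1$ and letter $\alpha$, in this order. Add the meter

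$$\min\{J,\ z-U_L,\ z'-U_L\}.\tag{11}$$

Only the segments of the three arcs from $0$ will buy $J$, so $M$ can be chosen independently of $Z$.

Round $h$ of level $0$, with $\sigma=h\bmod2$, now has six steps.

1. The starter $s_0^\sigma$ jumps.
2. The holder $r^\sigma$ jumps.
3. The cells $v_1^\sigma(\omega^h),\dots,v_{2K}^\sigma(\omega^h)$ are fired in this order.
4. The trigger $t_0^\sigma$ jumps.
5. The carrier $c_0^\sigma$ jumps.
6. The latches of the fired cells of bank $1-\sigma$ are switched on, in any order. This step is empty if $h=0$.

A cell is *due* if firing it is the next scheduled move.

### 5.2 Correctness

**Lemma 8.** *Every run from* `MaxR` *follows the modified schedule to its end. If the machine rejects, the run then stops with $x_J=0$. If it accepts, the run makes two more moves and stops with $x_J=Z$.*

*Proof.* All arcs from clock nodes to the frame, the cells and the meters are double arcs. They stay on and put no upper bound on a clock node. So the description of clock heights and seats in Lemma 5 remains valid.

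*Heights.* Consider round $h$ of level $0$, with $\sigma=h\bmod2$ and $H:=3h$. A cell of bank $\tau$ has height $\min\{F+1,r^\tau-1\}$ if it is fired, and $\min\{F,r^\tau-1\}$ otherwise. The frame is bounded above by both carriers of level $0$ and by every fired cell. This gives the following heights.

| Time | $F$ | Bank $\sigma$ | Bank $1-\sigma$ |
|---|---|---|---|
| before the jump of $r^\sigma$ | $H$ | $H-1$ | $H$, or $H+1$ if fired |
| between the jumps of $r^\sigma$ and $c_0^\sigma$ | $H$ | $H$, or $H+1$ if fired | $H$, or $H+1$ if fired |
| during step 6 | $H+2$ | $H+2$, or $H+3$ if fired | $H+2$ |

In the first row, no cell of bank $\sigma$ is fired. In the first two rows, the fired cells of bank $1-\sigma$ are the $v_g^{1-\sigma}(\omega^{h-1})$ with $g\le2K$, or none if $h=0$. In the third row, $r^{1-\sigma}=H+3$ holds its bank at $H+2$, and the fired cells of that bank hold the frame there. When the round ends, $F$ rises to $H+3$, and we obtain the first row for $h+1$.

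*The meters (8).* During round $h$ we have $H+1\le F+1\le H+3$, and at its end $F+1=H+4$. As in Lemma 5, a free starter of level $0$ or a free trigger of level $1$ therefore gives the unique least term of its meter (8) exactly when it is due. Its jump then raises the meter by $1$.

*The meters (9) and (10).* Let $v$ be an unfired cell of height $F$ or a trigger of level $0$. In both cases $x_v\ge F$. We claim that $v$ gives the unique least term of one of these meters if and only if $v$ is due.

A meter of side $1-\sigma$ has the term $r^{1-\sigma}-5=H-2<F$. A meter of side $\sigma$ has the term $r^\sigma-5$, which is less than $F$ in the first and third rows and equals $H+1$ in the second. So we need only consider side $\sigma$ in the second row. There, $v$ must have height $H$ and every other term must be at least $H+1$.

If $h\ge1$, this excludes the meters (10), because of their constant term. A meter (9) is excluded if $h=0$, or if its restriction disagrees with $\omega^{h-1}$, because it then contains *two* cells of bank $1-\sigma$ of height $H$. This is the reason for duplicating the cells.

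For each $g$, exactly one meter remains. Its terms are $v_g^\sigma(\omega^h)$, $v_{g-1}^\sigma(\omega^h)$, and terms equal to $H+1$. The nodes $v_g^\sigma(\omega^h)$ that have already risen above $H$ form an initial segment of the sequence. The claim follows, and the move of a due node raises its meter by $1$.

*Scheduled moves.* Each scheduled switching-off of a latch, or of a stop into level $0$ or $1$, raises a node of weight $64$ by at least $1$. Its cost is less than $5U_2=60$, so it is improving. The scheduled moves at higher levels are improving as before.

A due cell is entered by a tight path only through its latch. During step 6, the frame is entered only through the latches of the fired cells of bank $1-\sigma$. So every shortest path tree still carries a scheduled move.

*Other moves.* A latch that is off is tight only for bank $1-\sigma$ in step 6, when switching it on is scheduled. The seat of a holder that is not due is backed by the guard from its starter. For the other clock nodes, the argument of Lemma 5 applies together with the facts on meters just proved. The frame and the cells do not rise in those tests, because they have tight paths that avoid all starters and triggers.

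Now switch off the tight latch of a cell that is not due. The cell rises by at most $1$, and four segments remain assigned to it. No other node can rise except a meter, and no meter (9) or (10) does. Neither does (11): we always have $z\ge z'$, and $z'<z$ only when $z'$ is due. So the revenue changes by at most $4-5<0$.

*The prize.* Switching off the arc of length $0$ into $J$ costs $3$ and raises $J$, which keeps two segments, by $1$. This is improving exactly when (11) rises, that is, when $z,z'>U_L$. The last round of level $0$ has $h=2^L-1$, so $\sigma=1$ and $H+3=U_L$. By the table, no cell exceeds $U_L$ before the schedule ends. At the end, $z,z'>U_L$ holds exactly when $\omega^{2^L-1}$ begins with $\alpha$, that is, when the machine accepts.

In that case this move is made. Switching off the arc of length $1$ then changes the revenue by $(Z-1)-4>0$. Each of these two arcs is, in its turn, in every shortest path tree. Switching off the last arc is not improving, since it leaves $J$ unsold and raises no meter. $\square$

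Let $\mathrm{OPT}$ denote the optimal revenue of an instance.

**Theorem 9.** *Given an instance and a rational $\varepsilon\in(0,1/2)$, it is PSPACE-complete to distinguish the following two cases:*

1. *every run from* `MaxR` *ends with revenue at least $(1-\varepsilon)\,\mathrm{OPT}$;*
2. *every run from* `MaxR` *ends with revenue at most $\varepsilon\,\mathrm{OPT}$.*

*Hardness holds for every fixed $\varepsilon$, even if all segments have size one and at most two positive reservation prices, encoded in binary.*

*Proof.* A run can be simulated in polynomial space.

For hardness, use the instance above. Let $\Lambda$ be the sum of $\max_jR_{ij}$ over all segments except that of the arc of length $Z$. It does not depend on $Z$ and has polynomially many bits. Set $Z:=\lceil(\Lambda+3)/\varepsilon\rceil$. The instance can be built in polynomial time.

Selling only $J$ earns at least $Z+3$, so $Z+3\le\mathrm{OPT}\le Z+3+\Lambda$. If the machine accepts, Lemma 8 shows that every run earns at least $Z+3\ge\mathrm{OPT}-\Lambda\ge(1-\varepsilon)\mathrm{OPT}$. If it rejects, every run earns at most $\Lambda+3\le\varepsilon\,\mathrm{OPT}$. $\square$

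The decision version of the pricing problem is in NP. So, unless NP = PSPACE, predicting the heuristic is harder than solving the problem exactly.

## 6 Perturbed Data and Full Line Search

### 6.1 Smoothed Analysis

The experiments in [10] show nothing like the behaviour in Theorem 6. The next result offers an explanation in the spirit of smoothed analysis [13].

**Theorem 10.** *Let $V:=\sum_iN_i\max_jR_{ij}$. Define the size of a move of segment $i$ from $j$ to $k$ as $N_i|R_{ij}-R_{ik}|$. The sizes in any sequence of improving moves sum to at most $2V$.*

*Suppose further that the $N_i$ are positive integers with sum $N$, and that the $R_{ij}$ with $j\ge1$ are independent random variables in $[0,1]$ with densities at most $\phi$. Then the expected length of the longest sequence of improving moves, over all feasible starts, is $O(\phi Nnm^3\log(n+m))$.*

*Proof.* Let the sequence start at $\theta^0$. Let $Y^-$ and $Y^+$ be the total sizes of the moves that decrease and increase $w$, respectively. By (2), the size of an improving move of the first kind is less than the decrease in $S$ that it causes. The function $S$ is nonnegative and never increases along the sequence. So $Y^-\le S(\Pi(\theta^0))\le w(\theta^0)$. Also $Y^+-Y^-\le V-w(\theta^0)$. Hence $Y^++Y^-\le V+w(\theta^0)\le2V$.

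For the second statement, let $T$ be the length of the longest sequence. Let $\delta$ be the minimum of $|R_{ij}-R_{ik}|$ over all $i$ and all $0\le j<k\le m$. The first statement gives $T\delta\le2N$. A union bound gives $\Pr[\delta\le y]\le\phi nm(m+1)y$. Therefore $\Pr[T\ge\tau]\le2\phi Nnm(m+1)/\tau$. Sum this over $\tau$ up to the bound of Proposition 1, whose logarithm is $O(m\log(n+m))$. $\square$

### 6.2 Heuristics with Full Line Search

The heuristics `DK93` [6], `Global-DK` and `Cell-Pierce` [10] can also lower prices. When they run until no improvement is found, they end at prices that no change of a single price improves. For this stopping condition, no analogue of Theorem 3 exists unless every problem in PLS is solvable in polynomial time. This follows from a weighted form of the vertex cover gadget of Guruswami et al. [8].

**Proposition 11.** *Finding prices whose revenue cannot be increased by changing one price is PLS-hard, even if all $R_{ij}\in\{0,1,2\}$. Here segments choose according to $\mathcal C$, and their sizes are encoded in binary.*

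*Proof.* Given a graph with positive integer edge weights $\gamma_{uv}$, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex [11]. We may assume there are no isolated vertices.

Create a product for each vertex. For each edge $uv$, create a segment of size $2\gamma_{uv}$ with reservation price $1$ for $u$ and for $v$. For each vertex $v$, create a segment of size $\sum_u\gamma_{uv}$ with reservation price $2$ for $v$.

A price below $1$ can be raised to $1$ with a strict gain. Any other price outside $\{1,2\}$ can be changed to $2$ with a strict gain. So at a local optimum all prices lie in $\{1,2\}$, and the revenue is

$$\sum_{uv}\gamma_{uv}\big(\pi_u+\pi_v+2\cdot\mathbf 1[\min\{\pi_u,\pi_v\}=1]\big)=4\sum_{uv}\gamma_{uv}+\sum_{uv:\ \pi_u\ne\pi_v}\gamma_{uv}.$$

The prices therefore define a locally maximum cut. $\square$

## 7 Conclusions

The Dobson–Kalish reassignment heuristic is exponential in the worst case under every pivot rule, and its outcome is PSPACE-complete to predict. The long runs arise because the heuristic repeatedly requires the same losses to be covered. Recording one number per segment removes this repetition and gives a strongly polynomial algorithm with the same guarantee of stability and improvement.

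We have not tested `Floor-DK` computationally, and it remains to compare its revenue with that of `DK88` on data such as those of [10]. We also leave open whether Theorem 3 extends to full line searches that only raise prices, and whether the dependence on $N$ can be removed from Theorem 10.
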